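\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem1}{Theorem}
\newtheorem{notation}{Notation}

\newcommand{\cc}{\hat{c}}
\newcommand{\rr}{\hat{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Selling I.I.D.\ Items in a Bundle\\Earns at Least 46\% of the Optimal Revenue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sale of $k$ items to one additive buyer whose values are nonnegative and i.i.d. Kupfer \cite{kupfer} proved that the worst-case ratio between the revenue of bundling and the revenue of separate selling is $\rr=0.5596\ldots$ We compare bundling with the optimal mechanism, lotteries included. For every $k$ and every distribution, we show that one price for the whole bundle earns at least $46\%$ of the optimal revenue. The best previous guarantee, due to Giannakopoulos and Hahn \cite{gh}, is $40\%$. We also show that the worst-case ratio against the optimal mechanism is strictly smaller than $\rr$.
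\end{abstract}

\section{Introduction}
A seller has $k$ items and faces one additive buyer. The buyer's values for the items are drawn independently from a common distribution $F$ on $\mathbb{R}_+$. The seller, who knows only $F$, wants to maximize the expected payment.

When $k=1$, a posted price is optimal by Myerson's theorem \cite{myerson}. For larger $k$, reaching the optimal revenue $Rev$ may require a complicated menu of lotteries. It is then natural to ask how much is lost by posting a price for each item, which earns $SRev$, or one price for all the items together, which earns $BRev$.

Hart and Nisan \cite{hn} proved that $BRev\geq SRev/4$ for i.i.d.\ items, and Kupfer \cite{kupfer} found the best constant in this inequality, $\rr=0.5596\ldots$ Less is known about the stronger benchmark $Rev$, which can exceed $SRev$ by a factor of order $\log k$ \cite{hn}. Hart and Nisan showed that bundling earns an $\Omega(1/\log k)$ fraction of $Rev$, and Li and Yao \cite{ly} improved this to a constant fraction. Huang \cite{huang} proved $Rev\leq SRev+\frac{\pi^2}{6}BRev$, which together with Kupfer's theorem gives about $29\%$, and obtained $50\%$ under the additional assumption of regularity. For arbitrary $F$, the best guarantee we know of is $40\%$, by Giannakopoulos and Hahn \cite[Proposition 4.10]{gh}. In the other direction, Kupfer's example shows that no guarantee can exceed $\rr$. We raise the guarantee to $46\%$ and rule out $\rr$ itself.

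\begin{theorem}\label{main}
For every integer $k\geq1$ and every distribution $F$ on $\mathbb{R}_+$,
\[BRev(F^k)\geq 0.46\,Rev(F^k).\]
On the other hand, there are an integer $k$ and a distribution $F$ with three values such that
\[BRev(F^k)<\rr\,Rev(F^k).\]
\end{theorem}

In terms of the supremum of $Rev/BRev$ over i.i.d.\ instances, which is at least $1/\rr=1.7866\ldots$, our proof lowers the known bound from $2.5$ to $2.173$. We do not determine the exact value. The second part of the theorem comes from a small perturbation of Kupfer's example, and we claim no more for it than the strict inequality.

The first part uses Kupfer's theorem, and it takes from \cite{gh} the idea of capping the values where their mean matches the revenue of separate selling and bounding the remainder by an integral of tail probabilities. The main new ingredient is a lower bound on the buyer's utility that uses the symmetry between the items. With it, the part of that integral above $\frac{11}{8}BRev$ cancels entirely. We control the rest by a mean--variance inequality, sharpened to account for the chance that all the values are small.

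\section{Notation and Preliminaries}
Let $X=(X_1,\dots,X_k)$ have distribution $F^k$, where $F(y)=\PP(X_1\leq y)$. A mechanism consists of a measurable allocation rule $x:\mathbb{R}_+^k\to[0,1]^k$ and a measurable payment rule $\pi:\mathbb{R}_+^k\to\mathbb{R}$. The buyer's utility $u(v)=v\cdot x(v)-\pi(v)$ must satisfy $u(v)\geq0$ and $u(v)\geq v\cdot x(v')-\pi(v')$ for all $v,v'$. The three revenues are:
\begin{itemize}
\item $Rev(F^k)$, the supremum of $\E\pi(X)$ over all mechanisms;
\item $SRev(F^k)=k\sup_{y}y\,\PP(X_1\geq y)$;
\item $BRev(F^k)=\sup_{y}y\,\PP(X_1+\dots+X_k\geq y)$.
\end{itemize}

We use three standard facts (see \cite{hn}). First, $x_1(y,v_{-1})$ is nondecreasing in $y$, and
\begin{equation}\label{envelope}
u(y_2,v_{-1})-u(y_1,v_{-1})=\int_{y_1}^{y_2}x_1(y,v_{-1})\,dy .
\end{equation}
Second, we may assume $\pi\geq0$, by subtracting the smallest payment $\pi(0)\leq 0$ from all payments. Third, since the items are i.i.d., we may assume that the mechanism is symmetric, by averaging it over all permutations of the items.

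\begin{notation}
We write $z^+=\max\{z,0\}$, and $h_j(\lambda)$ for the probability that a Poisson variable of mean $\lambda$ is at least $j$. The following constants and functions are fixed throughout.
\begin{enumerate}
\item As in \cite{kupfer}, $\cc=2.6556\ldots$ is the positive solution of $2h_2(\cc)=3h_3(\cc)$, and $\rr=2h_2(\cc)/\cc=0.55969\ldots$
\item $\gamma=1.787$ and $b=11/8$. They satisfy $1/\rr<\gamma$ and $-b\ln(1-1/b)=1.7865\ldots<\gamma$.
\item $f(a)=a-\ln(1+a)$ and $H(\mu)=2e^{\mu-1}-1-\mu^2$.
\end{enumerate}
\end{notation}

\section{Upper Bound}
We begin with the second part of Theorem \ref{main}. In Kupfer's example each item is worth $1$ with probability $\cc/k$, and $0$ otherwise. We add a rare value just below $1$. A quantity discount profits from it to first order, while no bundle price does.

\begin{theorem1}
There are an integer $k$ and a distribution $F$ with three values such that
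\[BRev(F^k)<\rr\,Rev(F^k).\]
\end{theorem1}

\begin{proof}
Fix $0<\epsilon<1/2$. Let each item be worth $1$ with probability $\cc/k$, worth $1-\epsilon$ with probability $\epsilon/(2k)$, and worth $0$ otherwise. Let $N$ and $N'$ count the items of the first two kinds. As $k\to\infty$, the pair $(N,N')$ converges in total variation, with bounded second moments, to a pair of independent Poisson variables with means $\cc$ and $\epsilon/2$. Hence the revenue of the mechanism below converges to its value in this limit. So does $BRev$, because a price $s$ earns at most $\E(N+N')^2/s$. It is therefore enough to prove a strict inequality in the limit. We write $h_j=h_j(\cc)$, and we use the inequality
\begin{equation}\label{poisson}
(j+1)h_{j+1}(\lambda)\leq\sum_{i\geq j+1}i\,e^{-\lambda}\frac{\lambda^i}{i!}=\lambda h_j(\lambda).
\end{equation}

Offer every set of $j$ items at the price $j-\epsilon(j-8)^+$, with ties broken toward larger sets. The buyer takes all items of value $1$, and takes the items of value $1-\epsilon$ exactly when $N\geq8$. By \eqref{poisson}, $h_{j+1}\leq0.3\,h_j$ for $j\geq8$, so $\E(N-8)^+=\sum_{j\geq9}h_j\leq\frac37h_8$. The revenue is thus
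\[
\cc-\epsilon\,\E(N-8)^++(1-\epsilon)\frac{\epsilon}{2}h_8\ \geq\ \cc+\frac{h_8}{14}\,\epsilon-O(\epsilon^2).
\]

Now consider a bundle price $s\in(j-1,j]$, and note that $\rr\cc=2h_2=3h_3=1.486\ldots$ If $j=1$, the revenue is at most $1$. If $j\geq4$, it is at most $jh_j(3)\leq4h_4(3)<1.42$, by \eqref{poisson}. Let $j\in\{2,3\}$. Outside the event $N'\geq2$, which has probability $O(\epsilon^2)$, a sale requires either $N\geq j$, or else $N=j-1$, $N'=1$ and $s\leq j-\epsilon$. So the revenue is at most
\[
\max\Big\{jh_j,\ (j-\epsilon)\Big(h_j+\frac{\epsilon}{2}\PP(N=j-1)\Big)\Big\}+O(\epsilon^2).
\]
The maximum equals $jh_j$, because $\frac j2\PP(N=j-1)<0.38<h_j$ for $j=2,3$. Thus the bundle revenue is at most $\rr\cc+O(\epsilon^2)$, and the claim follows for small $\epsilon$.
\end{proof}

\section{Lower Bound}
We turn to the first part of Theorem \ref{main}. Lemma \ref{kupfer} recalls Kupfer's theorem. Lemma \ref{rent} bounds the buyer's utility from below, and Lemma \ref{band} deduces that the revenue is at most $\gamma+G$ in units of $BRev$, where $G$ is an integral over values below $b$. A change of variables then removes $k$ from the problem. Lemma \ref{moments} gives a constraint that bundling places on the distribution, and Lemma \ref{numeric} shows that it forces $G\leq0.386$.

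Until the final proof we assume that $k\geq2$, that $F$ has bounded support, and that
\[BRev(F^k)=1.\]
We fix a symmetric mechanism and write
\[
c(y)=k(1-F(y)),\qquad R(y)=ky\,\PP(X_1\geq y),\qquad \mu(y)=\int_0^yc(s)\,ds=k\,\E\min\{X_1,y\}.
\]
Note that $yc(y)\leq R(y)\leq\mu(y)$.

\begin{lemma}[Kupfer {\cite[Theorem 1]{kupfer}}]\label{kupfer}
The inequality $BRev(F^k)\geq\rr\,SRev(F^k)$ holds for all $k\geq1$ and all distributions $F$ on $\mathbb{R}_+$.
\end{lemma}

In our normalization this gives $R(y)\leq\gamma$ for all $y$.

Write $X_i=F^{-1}(U_i)$, where the $U_i$ are independent and uniform on $(0,1]$ and $F^{-1}(w)=\min\{y:F(y)\geq w\}$. Put
\[
M=\max\{U_2,\dots,U_k\},\qquad W_y=F(y)\big(\max\{F(y),M\}^{-k}-1\big)\geq0 .
\]
The next lemma follows the buyer's utility as the highest value is repeatedly replaced by a fresh draw from below it. This is a flow on types in the sense of Cai, Devanur and Weinberg \cite{cdw}, chosen so that the values remain i.i.d.\ along the way.

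\begin{lemma}\label{rent}
$\displaystyle \E u(X)\geq\int_0^\infty\E\big[x_1(y,X_{-1})\,W_y\big]\,dy$.
\end{lemma}

\begin{proof}
The function $g(w)=u(F^{-1}(w_1),\dots,F^{-1}(w_k))$ is bounded, nonnegative and symmetric. Let $A(\theta)$ be its average over $(0,\theta]^k$. Splitting the cube according to the largest coordinate gives
\[
A(\theta)=k\theta^{-k}\int_0^\theta\int_{(0,s]^{k-1}}g(s,w_{-1})\,dw_{-1}\,ds .
\]
So $A$ is locally absolutely continuous on $(0,1]$, and almost everywhere
\[
A'(\theta)=k\theta^{-k-1}\int_{(0,\theta]^k}\big(g(\theta,w_{-1})-g(w)\big)\,dw .
\]
We have $F^{-1}(w_1)\leq y<F^{-1}(\theta)$ exactly when $w_1\leq F(y)<\theta$. Applying \eqref{envelope} and integrating over $w_1$, we obtain
\[
A'(\theta)=k\theta^{-k-1}\int_0^\infty F(y)\,\E\big[x_1(y,X_{-1})\,\one\{\max\{F(y),M\}<\theta\}\big]\,dy .
\]
Since $A\geq0$, we have $\E u(X)=A(1)\geq\int_0^1A'(\theta)\,d\theta$. The lemma follows from Tonelli's theorem and $\int_z^1k\theta^{-k-1}d\theta=z^{-k}-1$.
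\end{proof}

We now choose the cap $t$. If $\mu(b)\leq\gamma$, let $t=b$. Otherwise let $t<b$ satisfy $\mu(t)=\gamma$. In the second case
\begin{equation}\label{tau}
\tau:=\int_0^tF(y)\,dy=t-\frac{\gamma}{k}>0 ,
\end{equation}
for otherwise every value would be at least $t$, and the bundle price $kt=\gamma>1$ would always be accepted. In particular $F(t)>0$ in this case. Define
\[
G=\int_t^bF(y)\,f\Big(\frac{c(y)}{F(y)}\Big)\,dy ,
\]
so that $G=0$ when $t=b$.

\begin{lemma}\label{band}
$\E\pi(X)\leq\gamma+G$.
\end{lemma}

\begin{proof}
Let $p(y)=\E x_1(y,X_{-1})$, a nondecreasing function with values in $[0,1]$. Let $Y\in[0,\infty]$ be a random price, independent of $X$, such that $\PP(Y\leq y)$ is the right limit of $p$ at $y$. Set $R(\infty)=0$. For every $v\geq0$,
\[vp(v)\leq v\,\PP(Y\leq v)=\E[Y\one\{Y\leq v\}]+\int_0^vp(y)\,dy.\]
By symmetry $\E\pi(X)=k\,\E[X_1p(X_1)]-\E u(X)$, so Lemma \ref{rent} gives
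\begin{equation}\label{split}
\E\pi(X)\leq\E R(Y)+\int_0^\infty D(y)\,dy,\qquad D(y)=\E\big[x_1(y,X_{-1})\,(c(y)-W_y)\big].
\end{equation}
If $z=F(y)>0$, then $0\leq W_y/z\leq z^{-k}-1$, and
\begin{equation}\label{law}
\PP(W_y/z>s)=(1+s)^{-(k-1)/k}\qquad\text{for }0\leq s<z^{-k}-1 .
\end{equation}
Integrating, $\E W_y=kz(z^{-1}-1)=c(y)$. We bound $D$ on three ranges.

\emph{Values below $t$.} Since $W_y\geq0$, we have $D(y)\leq p(y)c(y)$. Hence
\begin{equation}\label{low}
\int_0^tD(y)\,dy\leq\E\big[(\mu(t)-\mu(Y))\one\{Y\leq t\}\big].
\end{equation}

\emph{Values between $t$ and $b$.} Let $z=F(y)$ and $a=c(y)/z=k(z^{-1}-1)$. By Bernoulli's inequality $a\leq z^{-k}-1$. The right side of \eqref{law} is at least $1/(1+s)$, so $\E\min\{W_y,c(y)\}\geq z\ln(1+a)$. Therefore $D(y)\leq\E(c(y)-W_y)^+\leq zf(a)$, and
\begin{equation}\label{middle}
\int_t^bD(y)\,dy\leq G .
\end{equation}

\emph{Values above $b$.} The bundle price $y$ is accepted whenever some $X_i\geq y$. As $BRev(F^k)=1$, it follows that $\PP(X_1<y)\geq\zeta(y):=(1-1/y)^{1/k}$. Hence
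\[
F(y)\geq\zeta(y)>0,\qquad R(y)\leq\bar R(y):=ky(1-\zeta(y)).
\]
We have $\bar R(b)\leq-b\ln(1-1/b)<\gamma$, and we set $\bar R(\infty)=\lim_{y\to\infty}\bar R(y)=1$. Let $e_k(z)=z^{1-k}-z-k(1-z)$. This function is decreasing on $(0,1]$, since $e_k'(z)=(k-1)(1-z^{-k})$. Using $1/y=1-\zeta^k$, we find
\[
\bar R'(y)=k(1-\zeta)-\zeta^{1-k}/y=-e_k(\zeta(y)).
\]
Consequently $W_y-c(y)\leq e_k(F(y))\leq-\bar R'(y)$. Because $\E W_y=c(y)$,
\[
D(y)=\E\big[(1-x_1(y,X_{-1}))(W_y-c(y))\big]\leq-(1-p(y))\,\bar R'(y),
\]
and so
\begin{equation}\label{high}
\int_b^\infty D(y)\,dy\leq\E\big[(\bar R(b)-\bar R(Y))\one\{Y>b\}\big].
\end{equation}

By \eqref{split} and \eqref{low}--\eqref{high}, $\E\pi(X)-G$ is at most the expectation of
\[
R(Y)+(\mu(t)-\mu(Y))\one\{Y\leq t\}+(\bar R(b)-\bar R(Y))\one\{Y>b\}.
\]
For $Y\leq t$ this is at most $\mu(t)\leq\gamma$. For $t<Y\leq b$ it equals $R(Y)\leq\gamma$, by Lemma \ref{kupfer}. For $Y>b$ it is at most $\bar R(b)<\gamma$.
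\end{proof}

It remains to bound $G$ when $t<b$. We substitute
\[
\xi=\xi(y)=\int_0^yF(s)\,ds=y-\frac{\mu(y)}{k},
\]
which maps $[t,b]$ increasingly onto $[\tau,\xi(b)]\subseteq[\tau,b]$. Define $a(\xi)=c(y)/F(y)$ on this interval, and $a(\xi)=0$ on the rest of $[\tau,b]$. Then $a$ is nonincreasing. Since $\xi(y)\leq yF(y)$, we have $\xi a(\xi)\leq yc(y)\leq\gamma$. Put
\begin{equation}\label{mJ}
m=\int_\tau^ba(\xi)\,d\xi,\qquad J=\int_\tau^b2\xi\,a(\xi)\,d\xi .
\end{equation}
From $d\xi=F(y)\,dy$ and $\mu'=c$ we get
\begin{equation}\label{change}
G=\int_\tau^bf(a(\xi))\,d\xi,\qquad m=\mu(b)-\gamma,\qquad J=\int_t^b2y\,c(y)\,dy-\frac{\mu(b)^2-\gamma^2}{k}.
\end{equation}

The next lemma averages the bundle revenue over a range of prices. The weights are those used in robust pricing with a known mean and variance (Carrasco et al.\ \cite{carrasco}). On their own they give the inequality with $T=\gamma\tau$. The improvement comes from the lower tail of the bundle's value.

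\begin{lemma}\label{moments}
Suppose $t<b$, and let $L=e^{\gamma+m-1}$. Then
\begin{equation}\label{constraint}
J\geq H(\gamma+m)-T,\qquad\text{where}\quad T=\gamma\tau-\min\big\{\tau,\ 2(L-1)e^{-\gamma/\tau}\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $S=\sum_i\min\{X_i,b\}$, and write $\mu=\E S=\gamma+m$. Let $Z_i=\min\{X_i,t\}$ and $d=k\,\E[Z_1(t-Z_1)]/\tau\geq0$. Then $k\,\E Z_1=\gamma$ and $k\,\E Z_1^2=\gamma t-\tau d$. By \eqref{tau} and \eqref{change},
\begin{equation}\label{variance}
\Var S=k\,\E Z_1^2+\int_t^b2y\,c(y)\,dy-\frac{\mu^2}{k}=J+\gamma\tau-\tau d .
\end{equation}

Given the values, mark each item $i$ independently with probability $Z_i/t$. Let $\mathcal N$ be the event that no item is marked. An item is unmarked with probability $1-\gamma/(kt)=\tau/t$, and the value of an unmarked item $i$ equals $Z_i$. Therefore
\[
\PP(\mathcal N)=\Big(1+\frac{\gamma}{k\tau}\Big)^{-k}\geq e^{-\gamma/\tau},\qquad
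\E[S\mid\mathcal N]=\frac{k\,\E[Z_1(1-Z_1/t)]}{\tau/t}=d .
\]
Jensen's inequality on $\mathcal N$ gives
\begin{equation}\label{lowertail}
\E(1-S)^+\geq e^{-\gamma/\tau}(1-d)^+ .
\end{equation}

Note that $L>1$, and let $\psi(s)=\int_1^L2(L-r)\one\{s\geq r\}\,dr$. Since $BRev(F^k)=1$, we have $\PP(S\geq r)\leq1/r$, and so
\[\E\psi(S)\leq2L\ln L-2L+2.\]
With $Q(s)=2Ls-s^2$, we also have
\[
\psi(s)\geq Q(s)-Q(1)+2(L-1)(1-s)^+\qquad\text{for all }s\geq0.
\]
Indeed, the right side equals $-(1-s)^2$ for $s\leq1$, the two sides agree on $[1,L]$, and beyond $L$ the left side is constant while the right side decreases. Taking expectations and using $\ln L=\mu-1$, we get
\[
\Var S\geq2L-1-\mu^2+2(L-1)\E(1-S)^+ .
\]
Together with \eqref{variance} and \eqref{lowertail}, this says that
\[
J\geq H(\mu)-\gamma\tau+\tau d+2(L-1)e^{-\gamma/\tau}(1-d)^+ .
\]
The lemma follows because $d+(1-d)^+\geq1$.
\end{proof}

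What is left is an inequality about one monotone function, in which $k$ does not appear.

\begin{lemma}\label{numeric}
Let $0<\tau<b$, and let $a:[\tau,b]\to\mathbb{R}_+$ be nonincreasing with $\xi a(\xi)\leq\gamma$. Define $m$ and $J$ by \eqref{mJ}, let $L=e^{\gamma+m-1}$, and assume \eqref{constraint}. Then
\[G=\int_\tau^bf(a(\xi))\,d\xi\leq0.386 .\]
\end{lemma}

\begin{proof}
If $\tau\geq0.82$, then, since $f$ is increasing,
\[
G\leq\int_{0.82}^bf(\gamma/\xi)\,d\xi=(\gamma+0.82)\ln\Big(1+\frac{\gamma}{0.82}\Big)-(\gamma+b)\ln\Big(1+\frac{\gamma}{b}\Big)<0.383 .
\]
So let $\tau\leq0.82$, and suppose for a contradiction that $G>0.386$. Define
\[
\phi(\xi)=1-\frac{\xi}{\gamma}\ln\Big(1+\frac{\gamma}{\xi}\Big),\qquad\phi(0)=1 .
\]
This function is decreasing and convex. The ratio $f(a)/a$ increases with $a$ and equals $\phi(\xi)$ at $a=\gamma/\xi$, so
\begin{equation}\label{linear}
G\leq\int_\tau^ba(\xi)\phi(\xi)\,d\xi\leq\phi(\tau)\,m .
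\end{equation}
Let $\bar\phi(s)$ be the average of $\phi$ over $[s,b]$. It can be computed from the identity $\int_0^s\phi=\frac12\big(s\phi(s)+\gamma\ln(1+s/\gamma)\big)$. Table \ref{values} lists the values we need.

\begin{table}[ht]
\centering
\begin{tabular}{c||c|c|c|c|c|c}
\hline
$s$ & $0$ & $0.25$ & $0.4$ & $0.5$ & $0.6$ & $0.82$\\
\hline
$\phi(s)$ & $1$ & $0.7066$ & $0.6198$ & $0.5746$ & $0.5364$ & $0.4693$\\
$\bar\phi(s)$ & $0.5505$ & $0.4903$ & $0.4641$ & $0.4490$ & $0.4353$ & $0.4091$\\
\hline
\end{tabular}
\caption{Values of $\phi$ and $\bar\phi$, rounded up}
\label{values}
\end{table}

We first bound $T$. For $\tau\leq0.4$ we use only $T\leq\gamma\tau$. For $0.4\leq\tau\leq0.82$ we claim that $T\leq0.74$. Since $(\gamma-1)\tau<0.65$, it suffices to bound $\gamma\tau-2(L-1)e^{-\gamma/\tau}$. Note that $e^{-\gamma/\tau}$ is convex for $0<\tau\leq\gamma/2$, a range that includes ours.
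\begin{itemize}
\item If $0.4\leq\tau\leq0.5$, then \eqref{linear} gives $m>0.386/0.6198$, so $L>4$. The concave function $\gamma\tau-6e^{-\gamma/\tau}$ has positive derivative at $0.5$, and its value there is below $0.726$.
\item If $0.5\leq\tau\leq0.82$, then \eqref{linear} gives $m>0.386/0.5746>0.6717$, so $L>e^{1.4587}>4.3$. At $0.65$ the concave function $\gamma\tau-6.6e^{-\gamma/\tau}$ has value below $0.7394$ and derivative in $(0,0.002)$. It is therefore below $0.74$ on the whole range.
\end{itemize}
This proves the claim.

\begin{table}[ht]
\centering
\begin{tabular}{c||c|c|c|c|c||c}
\hline
$[\tau_1,\tau_2]$ & $\mu_0$ & $\sigma$ & $\rho$ & $\eta$ & $T\leq$ & $\eta(\rho+T)\leq$\\
\hline
$[0,\,0.25]$ & $2.40$ & $3.310$ & $0.679$ & $0.310$ & $0.447$ & $0.3491$\\
$[0.25,\,0.4]$ & $2.54$ & $4.249$ & $1.323$ & $0.189$ & $0.715$ & $0.3852$\\
$[0.4,\,0.5]$ & $2.60$ & $4.706$ & $1.680$ & $0.159$ & $0.740$ & $0.3848$\\
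$[0.5,\,0.6]$ & $2.64$ & $5.030$ & $1.951$ & $0.143$ & $0.740$ & $0.3849$\\
$[0.6,\,0.82]$ & $2.68$ & $5.371$ & $2.248$ & $0.129$ & $0.740$ & $0.3855$\\
\hline
\end{tabular}
\caption{Parameters for $\tau\leq0.82$}
\label{rows}
\end{table}

Now take a row of Table \ref{rows} with $\tau\in[\tau_1,\tau_2]$. In each row, $\sigma$ is $H'(\mu_0)$ rounded down, and $\rho$ is $(\mu_0-\gamma)H'(\mu_0)-H(\mu_0)$ rounded up. Since $H$ is convex on $[1,\infty)$ and $m\geq0$, the tangent at $\mu_0$ gives $H(\gamma+m)\geq\sigma m-\rho$. By \eqref{constraint},
\begin{equation}\label{tangent}
\sigma m-J\leq\rho+T .
\end{equation}
From Table \ref{values} one checks that in each row
\begin{equation}\label{corners}
\phi(s)\leq\eta(\sigma-2s)\quad\text{and}\quad\bar\phi(s)\leq\eta(\sigma-s-b)\qquad\text{for }s\in\{\tau_1,\tau_2\}.
\end{equation}
Let $\chi(\xi)=\phi(\xi)-\eta(\sigma-2\xi)$. As $\chi$ is convex, its average over $[s,s']$, namely $\int_0^1\chi(s+\theta(s'-s))\,d\theta$, is jointly convex in $(s,s')$. By \eqref{corners}, this average is nonpositive at the four vertices of the quadrilateral $\tau_1\leq s\leq\tau_2$, $s\leq s'\leq b$, and hence on all of it. In particular $\int_\tau^{s'}\chi\leq0$ for every $s'\in[\tau,b]$.

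Since $a$ is nonincreasing, each nonempty set $\{\xi:a(\xi)>r\}$ is an interval starting at $\tau$. Integrating over $r>0$ gives $\int_\tau^ba\chi\leq0$. With \eqref{linear} and \eqref{tangent} we conclude that
\[
G\leq\int_\tau^ba(\xi)\phi(\xi)\,d\xi\leq\eta(\sigma m-J)\leq\eta(\rho+T)<0.386,
\]
a contradiction.
\end{proof}

The first part of Theorem \ref{main} now follows, since $1/2.173>0.46$.

\begin{theorem1}
For every integer $k\geq1$ and every distribution $F$ on $\mathbb{R}_+$,
\[Rev(F^k)\leq2.173\,BRev(F^k).\]
\end{theorem1}

\begin{proof}
For $k=1$ the two revenues are equal \cite{myerson}, so let $k\geq2$. Suppose first that $F$ has bounded support. If $BRev(F^k)=0$, all values are $0$ and there is nothing to prove. Otherwise scale the values so that $BRev(F^k)=1$. If $t=b$ then $G=0$, and if $t<b$ then $G\leq0.386$ by Lemmas \ref{moments} and \ref{numeric}. By Lemma \ref{band}, every symmetric mechanism earns at most $\gamma+0.386=2.173$, as required.

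For a general $F$ and large $K$, let $F_K$ be $F$ conditioned on $[0,K]$. It is stochastically dominated by $F$, so $BRev(F_K^k)\leq BRev(F^k)$. Every mechanism with $\pi\geq0$ therefore satisfies
\[
\E\big[\pi(X)\,\one\{\textstyle\max_iX_i\leq K\}\big]\leq Rev(F_K^k)\leq2.173\,BRev(F^k).
\]
Letting $K\to\infty$ and using monotone convergence completes the proof.
\end{proof}

\end{document}
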